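# Subset Inequalities for Column Generation with Bounded Patterns: A Sharp Validity Threshold and a Bound on Over-Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset inequalities stabilize column generation, but they can cut off every dual-optimal solution when the number of copies of an item in a pattern is bounded. For binary patterns, Gschwind and Irnich proved their validity in two cases: the subset is a single item, or all its items conflict with the item they replace. We go beyond both cases. We assume that columns are closed under removing items, that the inequalities describe feasible exchanges, and that one positive weight vector satisfies all of them.

First, for binary patterns and unit demands, the inequalities $\pi_h\ge\sum_{s\in S}\pi_s$ are jointly deep dual-optimal whenever a fractional cover of the items between $S$ and $h$ needs at least $|S|$ columns. This threshold is sharp. In bin packing with capacity $L$ and smallest weight $w_{\min}$, it leaves fewer than $L/w_{\min}$ exceptional items $h$ for each $S$. Second, adding any set of the inequalities, valid or not, lowers the LP bound by a factor of at most $1+\theta$. The parameter $\theta$ is explicit, and it is at most 1 when the pattern bounds equal the demands. The coefficient of $\theta$ cannot be reduced.

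*Key words:* Column generation, dual inequalities, stabilization, bin packing

## 1. Introduction

Column generation (CG) often converges slowly because its dual solutions oscillate. Valério de Carvalho (2005) and Ben Amor *et al.* (2006) counter this by restricting the dual space in advance. Let $I$ be a set of $m$ items, and consider the master program and its dual

$$(P)\quad z_P=\min\{c^\top\lambda: A\lambda=b,\ \lambda\ge0\},\qquad (D)\quad \max\{b^\top\pi: A^\top\pi\le c\}.$$

Adding *dual inequalities* $E^\top\pi\le 0$ to $D$ turns $P$ into its relaxation

$$(\tilde P)\quad z_{\tilde P}=\min\{c^\top\lambda: A\lambda+Ey=b,\ \lambda,y\ge0\}.$$

Let $D^*$ be the set of optimal solutions to $D$. The inequalities are *dual-optimal* (DOIs) if all points of $D^*$ satisfy them. They are *deep dual-optimal* (DDOIs) if some point of $D^*$ satisfies all of them, which by LP duality means $z_{\tilde P}=z_P$. If $z_{\tilde P}<z_P$, the model is *over-stabilized*.

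We study the *weighted subset inequalities* (WSIs) $\pi_h\ge t^\top\pi$, where $t\in\mathbb Z_+^I\setminus\{0\}$ and $t_h=0$. We write $(h\leftarrow t)$ and call $h$ the *head*. If $t$ is the incidence vector of a set $S$, we obtain the *subset inequality* (SI) $(h\leftarrow S)$. If $S=\{s\}$, we obtain the *pair inequality* $(h\leftarrow s)$.

The closest earlier work is by Gschwind and Irnich (2016); our theorem numbers refer to its 2014 version. Their Theorem 1 shows that WSIs are DOIs for cutting stock (CS) and vector packing (VP) with unbounded patterns. Their Theorem 2 treats bin packing (BP), vertex coloring (VC), and bin packing with conflicts (BPC). It shows that pair inequalities are DDOIs, and that an SI is a DOI if its head conflicts with every item of $S$. They also use the remaining SIs, show by an example that these may be invalid, and repair the bound by removing inequalities and re-optimizing.

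Heßler *et al.* (2018) develop this approach for VP. Haghani *et al.* (2022) derive inequalities from the cost of swapping or removing items, and Guo *et al.* (2025) study the effect of DDOIs on degeneracy. You *et al.* (2026) learn pair inequalities and measure the resulting loss empirically. We know of no validity criterion of the kind below, and of no worst-case bound on the loss from SIs for general column sets.

We contribute two results for the admissible WSIs defined in Section 2. First, Theorem 1 contains both theorems of Gschwind and Irnich and replaces their conflict condition by a sharp counting condition. In BP, their condition certifies an SI with $|S|\ge2$ only if $w_h>2L/3$. Ours certifies, for every $S$, all admissible heads with fewer than $L/w_{\min}$ exceptions, however large the instance is.

Second, Theorem 2 bounds the loss caused by arbitrary admissible WSIs. In particular, admissible SIs never cost more than half of the LP bound in BPC or in VP with binary patterns and unit demands, for any conflict graph and any dimension.

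Section 2 introduces the model, and Section 3 presents the threshold. Section 4 treats separation and over-stabilization. Section 5 concludes. The proofs are in the Appendix.

## 2. Exchange Property for Bounded Patterns

We write $a\in A$ for a column, $c(a)$ for its cost, and $u_i$ for the $i$th unit vector. Further, $|t|=\sum_i t_i$, and $x\wedge x'$ is the componentwise minimum.

Throughout, we fix demands $b\in\mathbb Z^I_{>0}$, *caps* $\bar a\in\mathbb Z^I_{>0}$, and weights $w\in\mathbb R^I_{>0}$. We assume:

- All columns are integer vectors with $0\le a\le\bar a$, and all unit vectors are columns.
- If $a\in A$ and $0\le a'\le a$ is integer, then $a'\in A$ and $c(a')\le c(a)$. Moreover, $c(0)=0$.

We call the second assumption *heredity*. Unit costs for the nonzero columns are a special case. The model is *proper* if $\bar a=b$ (cf. Kartak *et al.*, 2015), and *binary* if $\bar a=b=\mathbf 1$.

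**Definition 1.** (Admissibility) A WSI $(h\leftarrow t)$ is *admissible* if $t\le\bar a$, $w^\top t\le w_h$, and the following *capped exchange property* holds: for every $a\in A$ with $a_h\ge1$, the vector $(a-u_h+t)\wedge\bar a$ is a column of cost at most $c(a)$.

This adapts the exchange and row replacement properties of Gschwind and Irnich. Copies in excess of the caps are simply dropped. The definition covers the following problems, all with unit costs.

*Cutting Stock, Bin Packing, and Vector Packing.* The columns are the patterns $a\le\bar a$ that respect the capacity $L$, or all capacities in the case of VP. BP is the binary case of CS. Let $w_i$ be the size of item $i$, summed over the dimensions. A WSI with $t\le\bar a$ is admissible whenever $t$ is no larger than $h$ in each dimension. Unbounded patterns correspond to sufficiently large caps.

*Bin Packing with Conflicts.* The model is binary, and the columns are the independent sets of weight at most $L$. Let $N(i)$ be the neighborhood of $i$. Suppose that $S$ is independent, $\sum_{s\in S}w_s\le w_h$, and $N(s)\subseteq N(h)\cup\{h\}$ for all $s\in S$. Then $(h\leftarrow S)$ is admissible, because no item that shares a column with $h$, other than $h$ itself, is adjacent to $S$.

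*Vertex Coloring.* The same argument applies without a capacity, using $w_i=m^{|N(i)|}$. The inclusion $N(s)\subseteq N(h)\cup\{h\}$ implies $|N(s)|\le|N(h)|$. This inequality is strict if $S$ is independent, $|S|\ge2$, and $S\subseteq N(h)$. Hence all inequalities in Theorem 2(b) of Gschwind and Irnich are admissible.

## 3. A Threshold for Deriving DOIs and DDOIs

### 3.1. Covering and Blocking

For a nonempty set $H\subseteq I$, let

$$\chi(H)=\min\{\mathbf 1^\top\lambda:\ (A\lambda)_g\ge b_g\text{ for all }g\in H,\ \lambda\ge0\}$$

be the number of columns needed to cover $H$ fractionally. Suppose that $(g\leftarrow t)$ is admissible for all $g\in H$. An item $s$ is *blocking* if some column $a$ contains an item of $H$ and has $a_s+t_s>\bar a_s$. Let $R(H,t)$ be the set of blocking items, and define

$$\beta(H,t)=\sum_{s\in R(H,t)}\frac{b_s}{\bar a_s-t_s+1}.$$

In a binary model, $\beta(H,t)$ counts the items of $S$ that share a column with an item of $H$.

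All statements on DDOIs refer to a single solution $\pi^\circ\in D^*$. It maximizes $\sum_i b_iw_i\pi_i$ over $D^*$ and, subject to this, minimizes $\sum_i b_i\pi_i^2$.

**Theorem 1.**

*(a) If $(h\leftarrow s)$ is admissible and $b_h/\bar a_h\ge b_s/\bar a_s$, then $\pi^\circ_h\ge\pi^\circ_s$.*

*(b) Let $H\neq\emptyset$, and let $(g\leftarrow t)$ be admissible for all $g\in H$. If $\chi(H)>\beta(H,t)$, then every $\pi\in D^*$ satisfies*

$$\max_{g\in H}\pi_g\ge t^\top\pi. \tag{1}$$

*If $\chi(H)=\beta(H,t)$ and $|t|\ge2$, then $\pi^\circ$ satisfies (1).*

*(c) For $H$ and $t$ as in (b), whatever the value of $\beta(H,t)$, every $\pi\in D^*$ satisfies*

$$\max_{g\in H}\pi_g\ \ge\ t^\top\pi-\frac1{\chi(H)}\sum_{s\in R(H,t)}\frac{b_s}{\bar a_s}\,t_s\pi_s .$$

The DOI statements in Theorems 1 and 2 of Gschwind and Irnich are the case $H=\{h\}$, $R(H,t)=\emptyset$ of part (b). Their DDOI statements are the binary case of part (a). Part (c) uses an averaging argument of the kind applied to fractional cliques by Zhu (2011).

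### 3.2. New Classes of DDOIs

For an admissible WSI, the set of items *between* $t$ and $h$ is

$$H(h,t)=\{h\}\cup\{g:\ (h\leftarrow g)\text{ and }(g\leftarrow t)\text{ are admissible}\}.$$

**Corollary 1.** *In a proper model, the following inequalities together form a set of DDOIs:*

*(i) all admissible pair inequalities;*

*(ii) all admissible WSIs $(h\leftarrow t)$ such that $\chi(H)\ge\beta(H,t)$ for some nonempty $H\subseteq H(h,t)$;*

*(iii) the inequalities $\pi_h\ge\big(1-1/\chi(H(h,t))\big)\,t^\top\pi$ for all admissible WSIs $(h\leftarrow t)$.*

*Class (ii) contains every admissible WSI with $\chi(H(h,t))\ge|t|$. In a binary model, it also contains every admissible SI in which at most one item of $S$ shares a column with $h$.*

In one dimension, the criterion can be checked by counting.

**Corollary 2.** *Consider BP or the proper model of CS. Let $t\le b$ with $|t|\ge2$ and $w^\top t\le w_h$. Then $(h\leftarrow t)$ belongs to class (ii) if the items $g$ with $w^\top t\le w_g\le w_h$ have total demand at least*

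$$p(t)=|t|\left\lfloor \frac{L}{w^\top t}\right\rfloor .$$

*For fixed $t$, the admissible heads that fail this test have total demand at most $p(t)-1\le\lfloor L/w_{\min}\rfloor-1$.*

### 3.3. Sharpness

Neither the threshold $|t|$ nor the count $p(t)$ can be lowered.

**Proposition 1.** *Let $k\ge2$ and $q\ge1$ be integers. Consider BP with $L=qk+1$, a set $S$ of $k$ items of weight 1, and a set $H$ of $qk-1$ items of weight $k$. Let $t$ be the incidence vector of $S$. Then $\chi(H)=k-1/q$, $\beta(H,t)=k$, and $|H|=p(t)-1$. No SI $(h\leftarrow S)$ with $h\in H$ forms a set of DDOIs together with the pair inequalities.*

## 4. Separation and Recovery Algorithms

### 4.1. Separation without Loss of Bound

Gschwind and Irnich separate SIs for BP by reading the dynamic programming table of the pricing problem at capacity $w_h$. Corollary 2 yields a safe variant. Among the items of weight at most $w_h$, let $\underline w_h$ be the $\lfloor L/w_{\min}\rfloor$th largest weight, or 0 if there are too few items. Every SI $(h\leftarrow S)$ with $\sum_{s\in S}w_s\le\underline w_h$ belongs to class (i) or (ii). Reading the same table at capacity $\underline w_h$ therefore separates these SIs exactly, and the LP bound remains $z_P$.

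### 4.2. Over-Stabilization and Approximate Recovery

Now let $E$ consist of an arbitrary nonempty set of admissible WSIs. The column of $(h\leftarrow t)$ is $t-u_h$. Let $\hat a_h$ be the largest entry in row $h$ of $A$ and $E$, and define

$$\theta=\Big(\max_{h\text{ a head in }E}\frac{\hat a_h}{b_h}\Big)\Big(\max_{s\in I}\frac{b_s}{\bar a_s}\Big),\qquad \gamma=\frac1{1+\theta}.$$

In a proper model, $\theta\le1$ is the largest share of a head's demand that a single column of $\tilde P$ can cover.

**Theorem 2.** *For every nonempty set of admissible WSIs,*

$$z_{\tilde P}\le z_P\le(1+\theta)\,z_{\tilde P}.$$

*In particular, $z_P\le 2z_{\tilde P}$ in every proper model.*

The proof transforms a feasible solution $(\lambda,y)$ of $\tilde P$ as follows.

**Algorithm 1:** Randomized recovery

1. Cancel all cycles of pair inequalities in $y$. Number the items $1,\dots,m$ so that, in each WSI with positive value, the head precedes the support of $t$.
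2. Let $Y_i=\sum_t y_{(i\leftarrow t)}$, $M_i=b_i+Y_i$, and $\kappa_i=\gamma b_i/M_i$.
3. For each column $a$ with $\lambda_a>0$, treat its copies of items independently. *Keep* a copy of $i$ with probability $\kappa_i$. Otherwise, *discard* it if $Y_i=0$. If $Y_i>0$, *replace* it by a vector $t$ drawn with probability $y_{(i\leftarrow t)}/Y_i$, and treat the $|t|$ new copies in the same way. Let $v(a)$ count the kept copies.
4. Give each column $a'$ the value $\lambda'_{a'}=(1+\theta)\sum_a\lambda_a\Pr[v(a)\wedge\bar a=a']$.

The difficulty is that kept copies can pile up in a few columns, where the caps remove them. Top-down randomized rounding is familiar from the group Steiner problem (Garg *et al.*, 2000), where the guarantee deteriorates with the depth. Here it does not. Each item is kept less often than its demand requires, and the additional replacements compensate for the copies lost to the caps.

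The next result shows that the dependence on $\theta$ has the right order.

**Proposition 2.** *For every integer $k\ge1$ and every $\varepsilon>0$, there are instances with admissible SIs of each of the following types:*

*(i) $\theta=k$ and $z_P\ge(k-\varepsilon)z_{\tilde P}$;*

*(ii) a proper model with $\theta=1/k$ and $z_P>(1+\theta/24)z_{\tilde P}$;*

*(iii) BPC with $\theta=1$, $z_P\ge k$, and $z_P\ge\frac98z_{\tilde P}$.*

By (i), the factor $1+\theta$ cannot be replaced by $1+\alpha\theta$ for any $\alpha<1$.

**Remark 1.** The weight condition in Definition 1 is needed. For VC on three isolated vertices, the three SIs with $|S|=2$ have the capped exchange property. Yet $z_P=1$, while $\lambda=0$ and $y=\mathbf 1$ give $z_{\tilde P}=0$.

**Remark 2.** For BP, the factor 2 is not the interesting case. There, $z_{\tilde P}$ is at least the LP bound with unbounded patterns, and even the integer optimum exceeds that bound by only a logarithmic additive term (Hoberg and Rothvoss, 2017). This comparison fails for BPC: with pairwise conflicting items of weight $L/n$, dropping the caps divides the LP bound by $n$. Theorem 2 does not use such a comparison.

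## 5. Conclusions

In proper models, an admissible WSI can be added safely once enough items lie between its two sides, and the threshold is sharp already for BP. Below the threshold, a discounted version of the inequality remains valid. Adding admissible WSIs without any test costs a factor of at most $1+\theta$.

We have not determined the exact worst-case factor for $\theta=1$; it lies between $9/8$ and 2. We also make no claim about the running time of Algorithm 1, and the effect of the new DDOIs on computation times remains to be tested.

## References

Ben Amor, H., Desrosiers, J., and Valério de Carvalho, J. M. (2006). Dual-optimal inequalities for stabilized column generation. *Operations Research*, **54**(3), 454–463.

Garg, N., Konjevod, G., and Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, **37**(1), 66–84.

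Gschwind, T. and Irnich, S. (2016). Dual inequalities for stabilized column generation revisited. *INFORMS Journal on Computing*, **28**(1), 175–194. Earlier version: Discussion Paper 1407, Johannes Gutenberg University Mainz, 2014.

Guo, S., Xiao, F., and Liang, Z. (2025). Nested set-covering/packing problem: Degeneracy alleviation and dual stabilization. *Operations Research*. doi:10.1287/opre.2024.0720.

Haghani, N., Contardo, C., and Yarkony, J. (2022). Smooth and flexible dual optimal inequalities. *INFORMS Journal on Optimization*, **4**(1), 29–44.

Heßler, K., Gschwind, T., and Irnich, S. (2018). Stabilized branch-and-price algorithms for vector packing problems. *European Journal of Operational Research*, **271**(2), 401–419.

Hoberg, R. and Rothvoss, T. (2017). A logarithmic additive integrality gap for bin packing. In *Proceedings of SODA 2017*, pages 2616–2625.

Kartak, V. M., Ripatti, A. V., Scheithauer, G., and Kurz, S. (2015). Minimal proper non-IRUP instances of the one-dimensional cutting stock problem. *Discrete Applied Mathematics*, **187**, 120–129.

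Valério de Carvalho, J. M. (2005). Using extra dual cuts to accelerate column generation. *INFORMS Journal on Computing*, **17**(2), 175–182.

You, Z. R., Tang, B., Liu, H., and Mo, B. (2026). Learned pairwise deep dual-optimal inequalities for stabilizing column generation. arXiv:2607.13373.

Zhu, X. (2011). The fractional version of Hedetniemi's conjecture is true. *European Journal of Combinatorics*, **32**(7), 1168–1175.

## Appendix

### A. Proofs

**Proof of Theorem 1:**

Call a column $a$ *tight* for $\pi$ if $a^\top\pi=c(a)$. Let $\pi\in D^*$. By complementary slackness, every item $i$ lies in a tight column $a$. Since $a-u_i$ is a column of no greater cost, $\pi_i\ge0$. Also $\pi_i\le c(u_i)$. Thus $D^*$ is compact and $\pi^\circ$ exists.

We use two facts. First, if $a^\top d\le0$ for all tight columns, then $\pi+\varepsilon d$ is feasible for small $\varepsilon>0$. Second, if $a$ is tight, $a_g\ge1$, and $(g\leftarrow t)$ is admissible, then the dual constraint of the column $(a-u_g+t)\wedge\bar a$ gives

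$$\pi_g\ \ge\ t^\top\pi-\sum_{s}(a_s+t_s-\bar a_s)^+\,\pi_s. \tag{2}$$

(a) Suppose that $\pi^\circ_h<\pi^\circ_s$, and let $d=u_h/b_h-u_s/b_s$. By (2), every tight column containing $h$ has $a_s=\bar a_s$. For such a column, $a^\top d\le\bar a_h/b_h-\bar a_s/b_s\le0$. The other tight columns have $a_h=0$, so they also satisfy $a^\top d\le0$. As $b^\top d=0$, we get $\pi^\circ+\varepsilon d\in D^*$.

This move changes $\sum_i b_iw_i\pi_i$ by $\varepsilon(w_h-w_s)\ge0$. The derivative of $\sum_i b_i\pi_i^2$ in direction $d$ is $2(\pi^\circ_h-\pi^\circ_s)<0$. This contradicts the choice of $\pi^\circ$.

(b) Write $\chi,\beta,R$ for $\chi(H),\beta(H,t),R(H,t)$. Suppose that $\pi\in D^*$ violates (1). By LP duality, there is a vector $\sigma\ge0$ supported on $H$ with $b^\top\sigma=\chi$ and $a^\top\sigma\le1$ for all $a\in A$. Put

$$d=\sigma-\sum_{s\in R}\frac{u_s}{\bar a_s-t_s+1}.$$

If a tight column $a$ contains an item of $H$, then (2) shows that $a_s\ge\bar a_s-t_s+1$ for some $s\in R$. Hence $a^\top d\le1-1=0$. If it contains no item of $H$, then $a^\top d\le a^\top\sigma=0$. So $\pi+\varepsilon d$ is feasible, and $b^\top d=\chi-\beta$. If $\chi>\beta$, this contradicts optimality.

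Now let $\chi=\beta$, $|t|\ge2$, and $\pi=\pi^\circ$. Then $\pi^\circ+\varepsilon d\in D^*$. For all $g\in H$ and $s\in R$ we have $w_g\ge w^\top t>w_s$. Since $\beta=\chi>0$,

$$\sum_i b_iw_id_i>(w^\top t)(\chi-\beta)=0,$$

which again contradicts the choice of $\pi^\circ$.

(c) From $(\bar a_s-a_s)(\bar a_s-t_s)\ge0$ we get $(a_s+t_s-\bar a_s)^+\le t_sa_s/\bar a_s$. By (2), every tight column $a$ containing an item of $H$ therefore satisfies

$$\max_{g\in H}\pi_g\ge t^\top\pi-\sum_{s\in R}\frac{a_s}{\bar a_s}t_s\pi_s.$$

Let $\lambda$ be optimal for $P$. Its columns that contain an item of $H$ are tight and have total value $\mu\ge\chi$. Average the inequality over these columns with weights $\lambda_a/\mu$, and use $\sum_a\lambda_aa_s=b_s$. □

**Proof of Corollary 1:**

We show that $\pi^\circ$ satisfies all the inequalities. Theorem 1(a) gives (i), and hence $\pi^\circ_h\ge\pi^\circ_g$ for all $g\in H(h,t)$. For $|t|=1$, (ii) is part of (i). For $|t|\ge2$, it follows from Theorem 1(b). Class (iii) follows from Theorem 1(c) and $\pi^\circ\ge0$.

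For $1\le t_s\le b_s$ we have $t_s(b_s-t_s+1)\ge b_s$, so $\beta(H,t)\le|t|$. For the last claim, take $H=\{h\}$ and note that $\chi(\{h\})=1$ in a binary model. □

**Proof of Corollary 2:**

Since $|t|\ge2$, every item $g$ with $w_g\ge w^\top t$ has $t_g=0$. Hence $H(h,t)=\{g:w^\top t\le w_g\le w_h\}$. A pattern contains at most $\lfloor L/w^\top t\rfloor$ copies of these items. A total demand of at least $p(t)$ therefore implies $\chi(H(h,t))\ge|t|$.

If $h$ is a heaviest head that fails the test, then all failing heads lie in $H(h,t)$, whose total demand is at most $p(t)-1$. Finally, $p(t)$ is an integer, and $w^\top t\ge|t|w_{\min}$ gives $p(t)\le L/w_{\min}$. □

**Proof of Proposition 1:**

Any $q$ items of $H$ fit into a bin, and no $q+1$ do. So $\chi(H)=(qk-1)/q$ and $p(t)=qk$. Every item of $S$ fits together with an item of $H$, so $\beta(H,t)=k$.

Let $Q=q(k-1)+1$. Set $\pi_s=1/Q$ on $S$ and $\pi_h=(k-1)/Q$ on $H$. A bin with $q$ items of $H$ contains at most one item of $S$, so its value is at most 1. Every other bin has value at most $((q-1)(k-1)+k)/Q=1$. Therefore

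$$z_P\ge k-\frac{k-1}{q(k-1)+1}.$$

Now add all SIs $(h\leftarrow S)$ with $h\in H$. Distribute the value $qk^2/(qk+1)$ uniformly over the bins with $q$ items of $H$ and one item of $S$. Each item of $S$ is then short by $1/(qk+1)$, and each item of $H$ has a surplus of $1/((qk+1)|H|)$. Giving each SI the latter value yields a feasible solution to $\tilde P$. Thus

$$z_{\tilde P}\le k-\frac{k}{qk+1}<z_P,$$

because $x/(qx+1)$ is strictly increasing. The pair inequalities force $\pi$ to be constant on $H$, so together with any one of these SIs they imply all of them. □

The proof of Theorem 2 needs the following lemma. It shows that the caps may be ignored until all replacements have been made.

**Lemma 1.** *Let the items be numbered so that the head of each WSI used precedes the support of $t$. Let $v$ arise from $a\in A$ by keeping, discarding, and replacing copies as in Step 3 of Algorithm 1. Then $v\wedge\bar a$ is a column of cost at most $c(a)$.*

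**Proof of Lemma 1:**

Call $(h,t)$ *safe* if $t\in\mathbb Z_+^I$ is supported on $\{h+1,\dots,m\}$ and the capped exchange property holds. We do not require $t\le\bar a$. The WSIs used are safe, and $(h,0)$ is safe by heredity.

If $x\in\mathbb Z_+^I$, $1\le x_s\le\bar a_s$, and $t'\ge0$, then

$$\big((x\wedge\bar a)-u_s+t'\big)\wedge\bar a=(x-u_s+t')\wedge\bar a.$$

This gives the following rule.

(∗) If $x\wedge\bar a$ is a column, $1\le x_s\le\bar a_s$, and $(s,t')$ is safe, then $(x-u_s+t')\wedge\bar a$ is a column of no greater cost.

We claim that if $(h,t)$ and $(s,t')$ are safe and $1\le t_s\le\bar a_s$, then $(h,t-u_s+t')$ is safe. Let $a$ be a column with $a_h\ge1$.

- If $a_s\ge1$, apply (∗) first with $(s,t')$ and then with $(h,t)$. The first step leaves coordinate $h$ unchanged, since $h<s$.
- If $a_s=0$, apply (∗) first with $(h,t)$ and then with $(s,t')$. After the first step, coordinate $s$ equals $t_s$.

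In both cases the second application is permitted, which proves the claim.

The *outcome* of a copy that is not kept is the vector of kept copies descending from it. We show by downward induction on $h$ that every outcome $t^*$ of a copy of $h$ gives a safe pair $(h,t^*)$. For a discarded copy, $t^*=0$. Otherwise, the copy is replaced by some $t\le\bar a$. Substitute their outcomes for those copies in $t$ that are not kept, in order of decreasing item number. When a copy of $s$ is substituted, only items after $s$ have been added so far. Coordinate $s$ thus lies between 1 and $t_s\le\bar a_s$, and the claim applies at each step.

Finally, substitute their outcomes for those copies in $a$ that are not kept, again in decreasing order. For the same reason, (∗) applies at each step. □

**Proof of Theorem 2:**

The first inequality holds because $\tilde P$ is a relaxation of $P$. Let $(\lambda,y)$ be optimal for $\tilde P$.

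*Ordering the items.* Draw an arc $h\to s$ if $y_{(h\leftarrow t)}>0$ for some $t$ with $t_s\ge1$. Then $w_h\ge w^\top t\ge w_s$, and $w_h=w_s$ forces $t=u_s$. A directed cycle therefore consists of pair inequalities whose columns sum to zero. Subtracting their smallest value from each of them preserves feasibility and cost, and it removes an arc. After finitely many steps the digraph is acyclic, so Step 1 is possible and Step 3 terminates.

*Packets.* Call each positive variable a *packet* $e$, with a value $x_e$, a content $v_e\le\bar a$, and an origin $o(e)$.

- A column $a$ has value $\lambda_a$, content $a$, and origin 0.
- A WSI $(h\leftarrow t)$ has value $y_{(h\leftarrow t)}$, content $t$, and origin $h$.

A packet contains only items after its origin. Row $i$ of $\tilde P$ therefore reads

$$\sum_{e:\,o(e)<i}x_ev_{ei}=b_i+Y_i=M_i. \tag{3}$$

*Labels.* Fix an item $s$. Whenever the content of a packet is processed in Step 3, give the copies of $s$ that are kept directly from this content distinct labels from $\{1,\dots,\bar a_s\}$. Choose the labels uniformly at random and independently of everything else. This is possible because $v_{es}\le\bar a_s$. A given label is assigned in this way with probability $\kappa_sv_{es}/\bar a_s$. Moreover, $\min\{v(a)_s,\bar a_s\}$ is at least the number of different labels assigned while $a$ is processed.

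Fix one label, and call its assignment a *success*. For $j<s$, let $q_j$ be the probability that one copy of $j$ leads to a success. For $i\le s$, let $F_e(i)$ be the probability that the copies of the items $i,\dots,s$ in packet $e$ lead to a success. Copies of later items, and copies of $s$ that are not kept, cannot do so. By independence,

$$1-F_e(i)=\Big(1-\frac{\kappa_sv_{es}}{\bar a_s}\Big)\prod_{j=i}^{s-1}(1-q_j)^{v_{ej}}. \tag{4}$$

Furthermore, $q_j=(1-\kappa_j)r_j$, where

$$r_j=\frac1{Y_j}\sum_{e:\,o(e)=j}x_eF_e(j+1)$$

if $Y_j>0$, and $r_j=0$ otherwise.

*The invariant.* Define

$$\Phi_i=\sum_{e:\,o(e)<i}x_eF_e(i),\qquad \varphi=\frac{\gamma b_s}{\bar a_s}.$$

We prove $\Phi_i\ge\varphi$ by downward induction on $i\le s$. By (3) and (4), $\Phi_s=\kappa_sM_s/\bar a_s=\varphi$.

Let $i<s$ and $\Phi_{i+1}\ge\varphi$. If $Y_i=0$, then $q_i=0$ and no packet has origin $i$, so $\Phi_i=\Phi_{i+1}$. Now let $Y_i>0$, so that $i$ is a head. Equation (4) and the inequality $(1+kq)(1-q)^k\le1$, valid for $q\in[0,1]$ and $k\in\mathbb Z_+$, give

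$$F_e(i)-F_e(i+1)\ge v_{ei}\,q_i\,\big(1-F_e(i)\big).$$

Multiply by $x_e$ and sum over the packets with $o(e)<i$. The left-hand side becomes $\Phi_i-(\Phi_{i+1}-Y_ir_i)$. Using (3) and $v_{ei}\le\hat a_i$, we obtain

$$\Phi_i\ \ge\ \Phi_{i+1}+r_i\Big[(1-\kappa_i)(M_i-\hat a_i\Phi_i)-Y_i\Big]. \tag{5}$$

Suppose that $\Phi_i<\varphi$. By the definition of $\theta$, we have $\hat a_i\Phi_i\le\theta\gamma b_i$. Hence

$$(1-\kappa_i)(M_i-\hat a_i\Phi_i)\ \ge\ \Big(1-\frac{\gamma b_i}{M_i}\Big)(M_i-\theta\gamma b_i)\ \ge\ M_i-(1+\theta)\gamma b_i=Y_i.$$

Then (5) yields $\Phi_i\ge\Phi_{i+1}\ge\varphi$, a contradiction. This completes the induction.

*The solution to $P$.* We have shown that

$$\Phi_1=\sum_a\lambda_a\Pr[\text{processing }a\text{ leads to a success}]\ge\varphi.$$

Summing over the $\bar a_s$ labels gives

$$\sum_a\lambda_a\,\mathbb E\big[\min\{v(a)_s,\bar a_s\}\big]\ge\gamma b_s.$$

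This holds for every item $s$. By Lemma 1, the vector $\lambda'$ of Step 4 is supported on columns of $A$. It satisfies $A\lambda'\ge b$ and $c^\top\lambda'\le(1+\theta)c^\top\lambda$.

To obtain equality constraints, delete each copy of item $i$ from each column independently with probability $1-b_i/(A\lambda')_i$, and take expectations. By heredity, the result is a feasible solution to $P$ of no greater cost. □

**Proof of Proposition 2:**

All nonzero columns have unit cost.

(i) Take $n$ items of demand 1 and one item $s$ of demand $k$. Let all weights and caps be 1, and let all binary vectors be columns. Add $(h\leftarrow s)$ for each of the $n$ items $h$. Then $\theta=k$ and $z_P\ge k$. Give the column $\mathbf 1$ the value $\mu=(k+n)/(n+1)$, and each inequality the value $\mu-1$. This is feasible for $\tilde P$, and $\mu\to1$ as $n\to\infty$.

(ii) Let $n=4k$. The items are the cells of an $n\times n$ grid, with demand and weight 1, and two items $h,h'$ with demand $k$ and weight $n$. Let $\bar a=b$. The columns are the incidence vectors of the subsets of the sets $X\cup X'$, where $X$ is $\{h\}$ or a horizontal line, and $X'$ is $\{h'\}$ or a vertical line.

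Add $(h\leftarrow S)$ for each horizontal line $S$, and $(h'\leftarrow S)$ for each vertical line $S$. These SIs are admissible, and $\theta=1/k$. Giving $\{h,h'\}$ the value $3k$ and each SI the value $1/2$ shows $z_{\tilde P}\le3k$.

The prices $1/(2n-1)$ on the cells and $(n-1)/(2n-1)$ on $h$ and $h'$ are feasible for $D$. Hence

$$z_P\ge\frac{n^2+2k(n-1)}{2n-1}=3k+\frac{k}{8k-1}>3k\Big(1+\frac1{24k}\Big).$$

(iii) Take $k$ copies of the BP instance with $L=3$ and weights $2,1,1$, each with its SI of size two. Let any two items from different copies conflict. The SIs remain admissible, and $\theta=1$. A bin contains at most two items, so $z_P\ge3k/2$. In each copy, give the two full bins the value $2/3$ and the SI the value $1/3$. This shows $z_{\tilde P}\le4k/3$. □
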